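# Light RUMs Are Hard to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Utility Model (RUM) describes a population by a distribution over rankings of $n$ items; offered a slate, a user picks the item she ranks highest. At constant error, every RUM is approximated on all slates by one with $O(n)$ rankings. In this paper we ask whether this approximation, or any other, can be found efficiently by observing choices. Our main result is that it cannot, unless $\mathsf{NP}=\mathsf{RP}$: for each constant $\epsilon<1$, no polynomial-time algorithm learns every RUM to within total variation distance $\epsilon$ on every slate. This holds even if the algorithm adaptively queries slates of any size, is told their winning distributions exactly, and may output a predictor of any form. Unless 3SAT instances of size $N$ can be solved in randomized time $\exp(N^{o(1)})$, the time needed is $\exp(n^{1/(\log\log n)^{O(1)}})$. En route, we obtain the same conditional bounds for learning a coverage function from value queries to within any constant factor.

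## 1. Introduction

Random utility models are the standard account of rational choice in a heterogeneous population. Their generality seems costly, since a RUM is a distribution over $n!$ permutations. Practitioners therefore work with subfamilies, such as the multinomial logit (MNL), its mixtures, and Markov chain models.

Chierichetti et al. (2021) showed that description length is not the obstacle. Every RUM is within total variation distance $\epsilon$, on every slate, of a *light* RUM supported on $O(n/\epsilon^2)$ permutations. Their construction samples complete rankings from the population. A platform, however, does not see complete rankings. It offers slates and sees what is chosen.

Can a light RUM be found from choices? The best known general algorithm takes time $\exp(\widetilde O(\sqrt n))$ at constant error (Chierichetti et al., 2024). To our knowledge, no superpolynomial lower bound was known at constant error for adaptive algorithms with unrestricted slates.

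**Our results.** We show that the problem is intractable (Theorem 2). Fix a constant $\gamma>0$. Consider an algorithm that predicts winning distributions to within total variation distance $1-\gamma$, or individual winning probabilities to within $1/2-\gamma$.

- If it runs in polynomial time, then $\mathsf{NP}=\mathsf{RP}$.
- If it runs in time $\exp(n^{1/(\log\log n)^c})$, for a suitable absolute constant $c$, then 3SAT has a randomized $\exp(N^{o(1)})$-time algorithm. This would refute the randomized Exponential Time Hypothesis.

The error thresholds are optimal, since errors $1$ and $1/2$ need no queries. The bounds hold when queries are answered exactly. They also hold when only the time spent *choosing queries* is charged, so no class of predictors and no amount of training can circumvent them.

We extend the bounds to short ranked lists and to coverage functions (Section 6). We do not determine how many queries are needed when computation is free. We do show that a learner using $\exp(n^{o(1)})$ sampled choices would resolve a long-standing problem in communication complexity (Section 7).

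**Overview.** From a constraint satisfaction problem we build RUMs whose items are the satisfying assignments of single constraints. The RUMs differ in a hidden intensity, which governs how many constraints have their items promoted to the top of the ranking. A set of items that touches few constraints sees only the low moments of the intensity, and these agree. A set whose items conflict too often is almost surely hit by an independent source of promotions, which drowns the difference. Any other set can be decoded into a good assignment (Section 4).

This leaves exponentially small differences, which exact answers would expose. We hide them with a random perturbation of the RUM (Section 5). A successful learner must then find a good assignment in order to ask a useful query.

## 2. Related Work

**Representing and learning RUMs.** McFadden & Train (2000) showed that MNL mixtures approximate all RUMs. Chierichetti et al. (2021) made this quantitative and showed that the bit complexity of RUMs is $\widetilde\Theta(n^2)$; Chierichetti et al. (2026b) strengthened the lower bound. MNLs can be learned efficiently on all slates (Chierichetti et al., 2026a), and Markov chain models can be recovered from exact queries (Gupta & Hsu, 2017). Almanza et al. (2022) and Chierichetti et al. (2023) fit general RUMs to slates of constant size.

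Closest to our question is Chierichetti et al. (2024), who show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient for prediction. Their slate-size bound does not constrain a learner that may query large slates.

**Coverage functions.** These have small sketches (Badanidiyuru et al., 2012). They can be learned efficiently under the uniform distribution (Feldman & Kothari, 2014), and exactly when their support is small (Chakrabarty & Huang, 2012). Our instances have exponential support.

**Techniques.** Distributions that agree on low moments but are separated by an OR go back to Linial & Nisan (1990), and Bogdanov et al. (2016) use them for secret sharing. Lemma 5 is a variant of the explicit construction of Špalek (2008). Lemma 7 is the list-decoding argument of Dinur & Safra (2004). Hirahara (2022) combined that argument with secret sharing to prove that learning short programs is NP-hard; the size of the output matters there, and it does not here. Lemma 8 is a quantitative, integral relative of sparse polynomial interpolation (Roth & Benedek, 1991). Hiding a small shift under wide noise is a standard cryptographic device.

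## 3. Preliminaries

Let $[n]=\{1,\dots,n\}$. A *slate* is a non-empty subset of $[n]$. A RUM $D$ is a distribution over permutations of $[n]$, and $D_S(i)$ is the probability that $i$ is the highest-ranked item of the slate $S$. We only need RUMs with rational probabilities.

**Definition 1.** A *learner* is a randomized algorithm that adaptively queries slates $S$ and receives $D_S$ exactly. It then outputs a predictor, which may be any function of its coins and the answers.

The learner *runs in time* $\tau(n)$ if it makes at most $\tau(n)$ queries and computes them in $(n\,\tau(n)\,b)^{O(1)}$ steps, where $b$ bounds the bit length of the answers.

It has *total variation error* $\epsilon$ if, for each $D$ and each $S$, with probability at least $2/3$ it predicts a distribution within total variation distance $\epsilon$ of $D_S$. It has *pointwise error* $\epsilon$ if, for each $D$, $S$, and $i$, with probability at least $2/3$ it predicts a number within $\epsilon$ of $D_S(i)$.

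This asks for less than simultaneous accuracy on all slates. We can now state our main result.

**Theorem 2.** *There is an absolute constant $c$ such that the following holds for all constants $\gamma\in(0,1/2)$ and $\beta\in(0,1]$. Suppose that a learner runs in time $\tau(n)$ and has total variation error $1-\gamma$, or pointwise error $1/2-\gamma$, on the slates of size at most $n^\beta$. Its queries may have any size.*

*(i) If $\tau(n)=n^{O(1)}$, then $\mathsf{NP}=\mathsf{RP}$.*

*(ii) If $\tau(n)\le\exp(n^{1/(\log\log n)^c})$ for all large $n$, then 3SAT instances of size $N$ can be decided in randomized time $\exp(N^{o(1)})$.*

### 3.1. Miss probabilities

A random set $B\subseteq[n-1]$ defines a RUM: rank the items of $B\cup\{n\}$ first, in increasing order, and then the other items, in increasing order. The *miss probability* of a set $T$ is
$$\mu(T)=\Pr[(B\cup\{n\})\cap T=\varnothing].$$
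We have $\mu(\varnothing)=1$, and $\mu(T)=0$ if $n\in T$. A *miss query* asks for $\mu(T)$ at a non-empty $T\subseteq[n-1]$.

**Observation 3.** *For such a RUM, $D_S$ can be computed from at most $n$ miss queries.*

*Proof.* Let $S=\{i_1<\dots<i_s\}$ and $S_r=\{i_1,\dots,i_r\}$. The winner is the first item of $S$ in $B\cup\{n\}$, or $i_1$ if there is none. Thus
$$D_S(i_r)=\mu(S_{r-1})-\mu(S_r)+\mathbf 1[r=1]\,\mu(S).\qquad∎$$

### 3.2. Constraint satisfaction

A *$q$-CSP* $\Phi$ has $m$ constraints. Each involves $q$ distinct variables and is given by the list of its satisfying assignments. Let $\mathrm{val}(\Phi)$ be the largest fraction of constraints that one assignment satisfies. We use two PCP theorems.

**Theorem 4.** *A 3CNF formula of size $N$ can be mapped deterministically to a $q$-CSP $\Phi$, with $\mathrm{val}(\Phi)=1$ if the formula is satisfiable and $\mathrm{val}(\Phi)\le s$ otherwise. Either of the following sets of parameters can be achieved.*

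*(a) (Dinur et al., 2011) $q=O(1)$ and $s=2^{-\Omega(\sqrt{\log N})}$, in time $N^{O(1)}$.*

*(b) (Dinur et al., 2015) $q=\lceil(\log\log N)^a\rceil$ for an absolute constant $a$, and $s=1/N$, in time $N^{O(q)}$.*

The cited verifiers use $O(\log N)$ random bits and alphabets of size $N^{O(1)}$. To obtain the form above, create one constraint per random string and list its accepting answers. Pad it to exactly $q$ variables using fresh variables with forced values.

## 4. Hiding a Bit Behind a Satisfying Assignment

Fix a $q$-CSP $\Phi$ and integers $k\ge1$ and $L\ge2$. Let $M=L^2k^2$. By repeating every constraint $M$ times, we assume that $m\ge M$.

We first need two intensities that look alike to low-degree polynomials. The proof is in Appendix A.1.

**Lemma 5.** *There are random variables $Y_0,Y_1\in\{0,\dots,M\}$ such that $\Pr[Y_0=0]\ge1-7/L$, $\Pr[Y_1\ge L]=1$, and $\mathrm E[Y_0^i]=\mathrm E[Y_1^i]$ for $i=0,\dots,k$. Their probabilities are rationals computable in time polynomial in $k$ and $L$.*

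A *view* is a constraint together with one of its satisfying assignments. A *literal* is a variable together with a value, so each view uses $q$ literals. A literal of the variable $v$ has *weight* $\deg(v)/(qm)$, where $\deg(v)$ is the number of constraints involving $v$. For a set $U$ of views, define:

- $\mathrm{cov}(U)$, the fraction of constraints that have a view in $U$;
- $\mathrm{wt}(U)$, the total weight of the distinct literals used by views in $U$.

A satisfying assignment of $\Phi$ gives a set $U^\star$ of $m$ views with $\mathrm{cov}(U^\star)=\mathrm{wt}(U^\star)=1$. We call $U$ *revealing* if
$$\mathrm{cov}(U)>\frac1{2M}\qquad\text{and}\qquad\mathrm{wt}(U)<kL.$$

For $b\in\{0,1\}$, draw a random set of views *of type $b$* as follows.

1. Draw $Y_b$, and mark each constraint independently with probability $Y_b/m$.
2. Independently, mark each literal $x$ with probability $w_x/L$, where $w_x$ is its weight.
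3. Take every view whose constraint is marked or that uses a marked literal.

The probability that this set misses $U$ is
$$\phi_b(U)=\mathrm E\left[\left(1-\frac{Y_b}{m}\right)^{m\cdot\mathrm{cov}(U)}\right]\cdot\prod_{x\text{ used by }U}\left(1-\frac{w_x}{L}\right).\tag{1}$$

**Lemma 6.** *(i) If $U$ is not revealing, then $|\phi_0(U)-\phi_1(U)|\le2^{-k}$.*

*(ii) If $\Phi$ is satisfiable, then $\phi_0(U^\star)\ge1-8/L$ and $\phi_1(U^\star)\le1/L$.*

*Proof.* (i) Both factors in (1) lie in $[0,1]$, and the second does not depend on $b$. If $\mathrm{wt}(U)\ge kL$, the second factor is at most $e^{-k}$.

Otherwise, $u=m\cdot\mathrm{cov}(U)\le m/(2M)$. Expand $(1-Y_b/m)^u$ by the binomial theorem. The terms of degree at most $k$ have the same expectation for both values of $b$. Hence the first factors differ by at most
$$\sum_{i>k}\binom ui\left(\frac Mm\right)^i\le\sum_{i>k}2^{-i}=2^{-k}.$$

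(ii) We have $\phi_0(U^\star)\ge\Pr[Y_0=0]\,(1-1/L)\ge1-8/L$. Also, $\phi_1(U^\star)\le(1-L/m)^m\le e^{-L}\le 1/L$. ∎

Thus only revealing sets tell the two types apart. Such sets certify that $\Phi$ has a good assignment.

**Lemma 7.** *If a revealing set exists, then $\mathrm{val}(\Phi)\ge(2L^3k^3)^{-(q+1)}$.*

*Proof.* Let $U$ be revealing, with $\theta=\mathrm{cov}(U)$ and $W=\mathrm{wt}(U)$. Let $A(v)$ be the set of values that the views in $U$ give to $v$. Assign each $v$ an independent u.a.r. value from $A(v)$, or any value if $A(v)$ is empty.

Consider a constraint $C$ with a view in $U$, and let $\ell_C$ be the average of $|A(v)|$ over its variables. By the AM–GM inequality, $C$ is satisfied with probability at least $\prod_{v\in C}|A(v)|^{-1}\ge\ell_C^{-q}$. Summing over the $\theta m$ such constraints,
$$\sum_C\ell_C\le\frac1q\sum_v\deg(v)\,|A(v)|=mW.$$
By convexity, the expected fraction of satisfied constraints is at least $\theta(\theta/W)^q$. The claim follows from $\theta>1/(2L^2k^2)$ and $W<kL$. ∎

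To reach total variation errors close to $1$, we use $t$ disjoint copies of the set of views, called *blocks*, inside $[n-1]$. The other items of $[n-1]$ are padding.

For $j\in\{0,\dots,t\}$, let $\mathcal B_j$ be the law of a union of independent random sets, one per block. The set in block $j$ has type $1$, and the others have type $0$. In $\mathcal B_0$, all of them have type $0$. Let $\mu_j$ be the miss probability of $\mathcal B_j$.

Call $T\subseteq[n-1]$ *informative* if its intersection with some block is revealing. This can be checked in polynomial time. Since $\mu_j(T)$ is a product over the blocks, Lemma 6(i) gives
$$|\mu_j(T)-\mu_0(T)|\le2^{-k}\qquad\text{if $T$ is not informative.}\tag{2}$$

## 5. Masking Exact Answers

Inequality (2) is enough to defeat a learner that only sees sampled choices. An exact answer, though, can reveal an arbitrarily small difference. In this section we add random mass to all small sets $B$. We show that this absorbs the differences on any short sequence of uninformative queries.

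For a function $h$ on sets, write $\widehat h(T)=\sum_{B:\,B\cap T=\varnothing}h(B)$.

**Lemma 8.** *Let $\mathcal T$ be a family of fewer than $2^{d+1}$ subsets of $[\nu]$, and let $e:\mathcal T\to\mathbb Z$ satisfy $|e|\le E$. There is an integer-valued $h$, supported on sets of size at most $d$, such that $\widehat h=e$ on $\mathcal T$ and $\|h\|_1\le(4\nu+1)^dE$.*

*Proof.* We use induction on $\nu$. If $|\mathcal T|\le1$, a function supported on $\varnothing$ works. This covers the cases $\nu=0$ and $d=0$.

Otherwise, split $\mathcal T$ according to whether a set contains $\nu$. Call the larger part $\mathcal T_1$ and the other part $\mathcal T_2$, so that $|\mathcal T_2|<2^d$.

Apply the induction hypothesis to the family $\{T\setminus\{\nu\}:T\in\mathcal T\}$. Prescribe the value $e(T)$ at $T\setminus\{\nu\}$ for $T\in\mathcal T_1$, and the value $0$ at the remaining members. This gives a function $h_1$ on subsets of $[\nu-1]$. The residual $e-\widehat h_1$ vanishes on $\mathcal T_1$ and is at most $2E$ in absolute value on $\mathcal T_2$.

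Apply the hypothesis again, with $d-1$ in place of $d$, to get $h_2$ on subsets of $[\nu-1]$ such that $\widehat h_2=e-\widehat h_1$ on $\mathcal T_2$. Let $h_2^+$ be obtained from $h_2$ by adding $\nu$ to each set of its support. Then $\widehat{h_2^+}(T)$ equals $\widehat h_2(T)$ if $\nu\notin T$, and $0$ otherwise.

If the sets of $\mathcal T_2$ avoid $\nu$, take $h=h_1+h_2^+$. If they contain $\nu$, take $h=h_1+h_2-h_2^+$. In both cases $\widehat h=e$ on $\mathcal T$, the support consists of sets of size at most $d$, and
$$\|h\|_1\le(4\nu-3)^dE+4(4\nu-3)^{d-1}E\le(4\nu+1)^dE.\qquad∎$$

**The masked RUMs.** Let $Q\ge 2$ bound the number of miss queries, and set $d=\lfloor\log_2Q\rfloor$ and $K=(4n)^d$. Let $Z$ be the family of subsets of $[n-1]$ of size at most $d$, so that $|Z|\le K$. Throughout this section we assume
$$2^k\ge8LK^5.\tag{3}$$

Fix an integer $\Lambda\ge4^k$ such that $\Lambda(1-1/L)\mu_j(T)$ is an integer for all $j$ and $T$. By (1), such a $\Lambda$ can be computed in time polynomial in $|\Phi|$, $k$, $L$, and $t$. Let
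$$\sigma=\frac{\Lambda}{4LK^2}\qquad\text{and}\qquad\rho=2K\sigma.$$

Let $g=(g(B))_{B\in Z}$ have independent normal coordinates with mean $\rho$ and standard deviation $\sigma$. Call $g$ *valid* if all its coordinates lie in $[0,2\rho]$. For a valid $g$ we have $\sum_B g(B)\le\Lambda/L$, and we define a distribution on subsets of $[n-1]$ as follows:

- give weight $1-1/L$ to $\mathcal B_j$;
- add mass $\lfloor g(B)\rfloor/\Lambda$ to each $B\in Z$;
- put the remaining mass on $[n-1]$.

Let $D^{j,g}$ be the resulting RUM. It answers the miss query $T$ with
$$\left(1-\frac1L\right)\mu_j(T)+\frac1\Lambda\sum_{B\in Z:\,B\cap T=\varnothing}\lfloor g(B)\rfloor.\tag{4}$$

Our reduction will instead use the *blank oracle*, which does not depend on $j$. It answers $T$ with
$$\left(1-\frac1L\right)\mu_0(T)+\frac{\lfloor\widehat g(T)\rfloor}{\Lambda}.\tag{5}$$

For an algorithm that makes miss queries, let $\Pr_j$ and $\Pr_{\rm blank}$ denote probability over $g$ and the algorithm's coins when the answers are given by (4) and (5), respectively.

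**Lemma 9.** *Consider an algorithm that makes at most $Q$ miss queries. Let $\mathcal E$ be an event determined by its coins and the answers. Then, for every $j$,*
$$\Pr\nolimits_{\rm blank}[\mathcal E\text{ and no query is informative}]\le\Pr\nolimits_j[\mathcal E\text{ and $g$ is valid}]+\frac3K.$$

*Proof.* Call $g$ *typical* if $|g(B)-\rho|\le K\sigma$ for all $B\in Z$. By Chebyshev's inequality, $g$ is typical with probability at least $1-1/K$.

Write $g=z+f$, with $z\in\mathbb Z^Z$ and $f\in[0,1)^Z$. Fix the coins and condition on $f$. The probability of $z$ is then proportional to the normal density at $z+f$.

Fix a transcript that contains no informative query, and let $\mathcal T$ be its family of queries. For $T\in\mathcal T$, define the integer
$$e(T)=\Lambda\left(1-\frac1L\right)\big(\mu_0(T)-\mu_j(T)\big)+\lfloor\widehat f(T)\rfloor.$$
By (2), $|e(T)|\le\Lambda2^{-k}+K\le2\Lambda2^{-k}$. Lemma 8 and (3) give $h\in\mathbb Z^Z$ with $\widehat h=e$ on $\mathcal T$ and
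$$\|h\|_1\le2K\Lambda2^{-k}\le\frac{\sigma}{K^2}.$$
The vector $h$ depends on $f$ and on the transcript, but not otherwise on $z$.

On $\mathcal T$, the answers (5) at $g$ equal the answers (4) at $g+h$. So if $g$ produces this transcript under (5), then $g+h$ produces it under (4). If $g$ is typical, then $g+h$ is valid, and the ratio of the densities at $g+h$ and $g$ is at least
$$\exp\left(-\frac{K\sigma\|h\|_1}{\sigma^2}-\frac{\|h\|_1^2}{2\sigma^2}\right)\ge1-\frac2K.$$

For a fixed transcript, the map $g\mapsto g+h$ is injective. Different transcripts have disjoint images, since an image determines its transcript through (4). Summing over transcripts, and averaging over $f$ and the coins,
$$\Pr\nolimits_j[\mathcal E,\ g\text{ valid}]\ge\left(1-\frac2K\right)\left(\Pr\nolimits_{\rm blank}[\mathcal E,\text{ no informative query}]-\frac1K\right).\qquad∎$$

The vector $g$ has superpolynomially many coordinates. However, $\widehat g$ is a Gaussian process with an explicit covariance, so it can be sampled one query at a time. The details are in Appendix A.2.

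**Lemma 10.** *An interaction of at most $Q$ adaptive queries with the blank oracle can be simulated, to within total variation distance $1/100$, in time polynomial in $|\Phi|$, $n$, $Q$, $L$, and $\log\Lambda$.*

## 6. The Hardness of Learning RUMs

### 6.1. Proof of Theorem 2

Given a 3CNF formula of large size $N$, let $\Phi$ be the CSP of Theorem 4(a) in case (i), and that of Theorem 4(b) in case (ii).

**Parameters.** Let $t=\lceil4/\gamma\rceil$ and $L=\lceil18t/\gamma\rceil$. Let $k=\lceil\log^3N\rceil$ in case (i), and $k=\lceil N^{1/(4q+4)}\rceil$ in case (ii). In both cases, for large $N$,
$$s<(2L^3k^3)^{-(q+1)}.\tag{6}$$
Repeat the constraints as in Section 4, and let $|\Phi|$ be the resulting size. Set $n=\lceil(t|\Phi|+N)^{1/\beta}\rceil$ and $Q=n\,\tau(n)$, where we replace $\tau$ by its assumed upper bound, rounded up.

To verify (3), it suffices to show that $\log n\cdot\log Q=o(k)$. In case (i), the left side is $O(\log^2N)$. In case (ii), $N\le n\le N^{O(q)}$, so $\log n=k^{o(1)}$. Taking $c=2a+1$, we also have
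$$\log\tau(n)\le N^{O(q)/(\log\log N)^c}=N^{O(1/(q\log\log N))}=k^{o(1)}.$$

**The algorithm.** Run the query phase of the learner. Answer its queries using Observation 3 and the blank oracle. Stop the run if a miss probability falls outside $[0,1]$, or if the learner exceeds its bound on queries or steps for answers with denominator $\Lambda$. Neither can happen when the answers come from a RUM $D^{j,g}$. *Accept if and only if some miss query is informative.*

By Lemma 10, this takes time polynomial in $n$ and $\tau(n)$. That is $N^{O(1)}$ in case (i) and $\exp(N^{o(1)})$ in case (ii).

**Unsatisfiable formulas.** By (6) and Lemma 7, no revealing set exists. The algorithm always rejects.

**Satisfiable formulas.** Let $S^\star$ consist of item $n$ and the copy of $U^\star$ in each block. Then $|S^\star|=tm+1\le n^\beta$. By Lemma 6(ii) and a union bound, for every valid $g$, the winner of $S^\star$ under $D^{j,g}$ is

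- item $n$, if $j=0$, and
- an item of block $j$, if $j\ge1$,

except with probability at most $9t/L\le\gamma/2$.

For the analysis, we turn the learner's prediction on $S^\star$ into a list $J$ drawn from a set $\mathcal J$ of candidates for $j$.

- For total variation error, let $\mathcal J=[t]$. Let $J$ be the set of blocks with predicted mass at least $\gamma/2$. Then $|J|\le2/\gamma\le t/2$.
- For pointwise error, let $\mathcal J=\{0,1\}$. Let $J=\{0\}$ if the predicted probability of item $n$ exceeds $1/2$, and $J=\{1\}$ otherwise.

If the run is stopped or the prediction is malformed, let $J=\varnothing$.

In both cases $|J|\le|\mathcal J|/2$. Hence some $j\in\mathcal J$ satisfies $\Pr_{\rm blank}[j\notin J]\ge1/2$. On the other hand, an accurate prediction for $D^{j,g}$ puts $j$ in $J$. Therefore $\Pr_j[j\notin J\text{ and $g$ is valid}]\le1/3$. By Lemma 9,
$$\Pr\nolimits_{\rm blank}[\text{some query is informative}]\ge\frac12-\frac13-\frac3K\ge\frac17.$$
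Allowing for the error in Lemma 10, the algorithm accepts with probability at least $1/10$. A constant number of repetitions completes the proof. ∎

The reduction never evaluates the predictor. A single query to $S^\star$ would identify $j$; the difficulty lies in finding such a query.

### 6.2. Extensions

Complete rankings make learning easy (Chierichetti et al., 2021). Short ranked lists do not.

**Corollary 11.** *Theorem 2 still holds if a query may also return the top $r=O(\log\tau(n))$ items of a slate, in order, under a fresh random permutation. In particular, it holds for learners that observe sampled choices.*

*Proof.* Go through the slate in increasing order. Sample whether each item lies in $B\cup\{n\}$, conditionally on the earlier outcomes, until $r$ members are found or the slate ends. This determines the list.

Each conditional probability is a ratio of probabilities of the form $\Pr[(B\cup\{n\})\cap T=I]$, with $|I|\le r$. By inclusion–exclusion, each of these is a signed sum of at most $2^r$ miss probabilities. So we may take $Q=(n\,\tau(n))^{O(1)}$, and (3) still holds.

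The reduction stops the run if a ratio is undefined or lies outside $[0,1]$. Sampling with finite precision changes its acceptance probability by at most a further $1/100$. ∎

A *coverage function* has the form $F(T)=\sum_{B:\,B\cap T\ne\varnothing}w_B$, with weights $w_B\ge0$.

**Corollary 12.** *Consider an algorithm that makes exact value queries to a coverage function $F$ with rational weights summing to at most $1$, and runs in time $\tau(n)$ in the sense of Definition 1. Suppose that, for each $T$, with probability at least $2/3$ it predicts $F(T)$ to within an additive $1/2-\gamma$. Then conclusions (i) and (ii) of Theorem 2 hold. They also hold if it instead predicts $F(T)$ to within a constant factor $\alpha\ge1$.*

*Proof.* Let $\mu$ be the miss probability of $D^{j,g}$. Then $F=1-\mu$ is a coverage function on $[n-1]$, and value queries are miss queries. The value $F(S^\star\setminus\{n\})$ is at most $\gamma/2$ for $j=0$ and at least $1-\gamma/2$ for $j=1$.

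The additive guarantee separates these two cases. So does the multiplicative one, if we choose $\gamma$ with $\alpha^2\gamma/2<1-\gamma/2$. The proof of Theorem 2 now applies with $\mathcal J=\{0,1\}$. ∎

## 7. Queries Without a Time Bound

Theorem 2 leaves open that a few well-chosen queries suffice, but are hard to compute. In this section we show that proving this would have consequences in communication complexity.

An *Arthur–Merlin protocol* of cost $\kappa$ for a two-party Boolean function is a distribution over unions of $2^\kappa$ combinatorial rectangles that classifies each input correctly with probability at least $2/3$. The model goes back to Babai et al. (1986). To our knowledge, no superlogarithmic lower bound is known for an explicit function; see Göös et al. (2016).

**Theorem 13.** *Suppose that an algorithm with unbounded computation learns every RUM on $n$ items with pointwise error $1/20$, from $Q(n)$ sampled choices on adaptively chosen slates. Then the cost $\kappa$ of any Arthur–Merlin protocol for the inner product modulo $2$ of two $N$-bit vectors satisfies*
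$$Q(2^\kappa+1)=\Omega\big(2^{(N-\kappa)/2}\big).$$
*In particular, $Q(n)\le\exp(n^{o(1)})$ implies $\kappa=\omega(\log N)$.*

The proof is in Appendix A.3.

## 8. Conclusions

Every RUM has a short approximate description. Unless $\mathsf{NP}=\mathsf{RP}$, however, no polynomial-time choice experiment gathers enough information to recover one for every RUM. Efficient prediction on all slates therefore needs assumptions beyond rationality.

Two questions remain. The first is the exact time complexity. A constant-query PCP with polynomial size and inverse-polynomial soundness would, by the same proof, raise our bound to $\exp(n^{\Omega(1)})$ under the randomized Exponential Time Hypothesis. The second is the number of queries needed at constant error when computation is free.

## A. Missing Proofs

### A.1. Proof of Lemma 5

Let $X=\{0,1\}\cup\{Li^2:i\in[k]\}$, and for $x\in X$ let
$$\psi(x)=\prod_{y\in X\setminus\{x\}}\frac1{y-x}.$$
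Since $|X|=k+2$, Lagrange interpolation gives $\sum_x\psi(x)p(x)=0$ for every polynomial $p$ of degree at most $k$. In particular, the positive and negative parts of $\psi$ have the same total mass.

Normalize these parts to probability distributions, and multiply their outcomes by $L$. This defines $Y_0$ and $Y_1$, respectively. They take values in $\{0,\dots,M\}$, and their first $k$ moments agree.

We have $\psi(0)=1/(L^k(k!)^2)>0$ and $\psi(1)<0$. Thus $Y_1\ge L$. For $i\in[k]$,
$$\prod_{j\in[k]\setminus\{i\}}|j^2-i^2|=\frac{(k-i)!\,(k+i)!}{2i^2}\ge\frac{(k!)^2}{2i^2},$$
and so
$$\frac1{|\psi(Li^2)|}\ge Li^2\,(Li^2-1)\,L^{k-1}\,\frac{(k!)^2}{2i^2}=\frac{Li^2-1}{2\psi(0)}.$$
The positive mass outside $0$ is therefore at most $\psi(0)\sum_i4/(Li^2)\le7\psi(0)/L$. Hence $\Pr[Y_0=0]\ge1-7/L$. ∎

### A.2. Proof of Lemma 10

The value $\mu_0(T)$ can be computed exactly from (1), so it remains to sample $\lfloor\widehat g(T)\rfloor$. Repeated queries get the same answer, so let $T_1,T_2,\dots$ be the distinct queries.

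Let $a_i\in\{0,1\}^Z$ indicate the sets disjoint from $T_i$. Then $\widehat g(T_i)=\langle g,a_i\rangle$, and
$$\langle a_i,a_j\rangle=\sum_{r=0}^d\binom{n-1-|T_i\cup T_j|}{r}.$$

By Lemma 8, there is a vector $h$ with $\|h\|_2\le K$, $\langle h,a_i\rangle=1$, and $\langle h,a_j\rangle=0$ for $j<i$. Thus $a_i$ is at distance at least $1/K$ from the span of its predecessors.

Gram–Schmidt gives orthonormal vectors $u_1,u_2,\dots$ with $a_i=\sum_{j\le i}\lambda_{ij}u_j$, where $|\lambda_{ij}|\le\sqrt K$ and $\lambda_{ii}\ge1/K$. Each $\lambda_{ij}$ is a signed square root of a rational number. That number can be computed from the inner products above by Gaussian elimination.

Let $\xi_i=\langle g-\rho\mathbf 1,u_i\rangle/\sigma$. The vector $u_i$ is determined by the coins and $\xi_1,\dots,\xi_{i-1}$, and it is orthogonal to $u_1,\dots,u_{i-1}$. Hence the $\xi_i$ are independent standard normals, even though the queries are adaptive. Moreover,
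$$\widehat g(T_i)=\rho\langle a_i,a_i\rangle+\sigma\sum_{j\le i}\lambda_{ij}\xi_j.$$
The simulation draws one new $\xi_i$ per query and evaluates this expression.

Finally, we account for precision. Given the past, $\widehat g(T_i)$ is normal with standard deviation $\sigma\lambda_{ii}\ge\sigma/K\ge1$. It therefore lies within $\eta$ of an integer with probability $O(\eta)$. Let $\eta$ be a small constant times $1/Q$.

With probability at least $99/100$, no value lies within $\eta$ of an integer and all $|\xi_i|\le100Q$. On this event, polynomially many bits of the $\xi_j$ and $\lambda_{ij}$ give each value to within $\eta$, and hence give its floor exactly. ∎

### A.3. Proof of Theorem 13

By averaging, some union of rectangles $X_i\times X'_i$, $i\in[2^\kappa]$, agrees with the inner product on at least $2/3$ of the pairs $(x,y)$ with $x\ne0$. Let $n=2^\kappa+1$, and define
$$S_x=\{i:x\in X_i\}\cup\{n\}\qquad\text{and}\qquad B_y=\{i:y\in X'_i\}.$$

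Let $D$ be the RUM given by $B_y$ for a u.a.r. $y$. For $x\ne0$ and $b\in\{0,1\}$, let $D^{x,b}$ be the RUM obtained by conditioning on $\langle x,y\rangle=b \pmod 2$. Let $p_{x,b}=1-D^{x,b}_{S_x}(n)$.

Item $n$ loses in $S_x$ exactly when $(x,y)$ lies in the union of the rectangles. So, for a u.a.r. $x\neq0$,
$$\mathrm E_x[p_{x,1}-p_{x,0}]\ge\frac13.$$

Fix a slate $S$, and let $W_i(y)$ indicate that $i$ wins in $S$ under $B_y$. Then $D^{x,b}_S(i)-D_S(i)$ is, up to sign, the Fourier coefficient of $W_i$ at $x$. By Parseval's identity, the squares of these coefficients, summed over all $x$ and $i$, add up to $1$. By Cauchy–Schwarz, the total variation distance between $D^{x,b}_S$ and $D_S$, averaged over $x\neq 0$, is at most
$$\delta=\frac12\sqrt{\frac n{2^N-1}}.$$

Repeat the learner $O(1)$ times, take medians, and clip to $[0,1]$. This gives a learner with $Q'=O(Q(n))$ queries and expected pointwise error at most $1/10$. Its expected estimates of $p_{x,1}$ and $p_{x,0}$ differ, on average over $x$, by at least $1/3-1/5=2/15$.

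Couple its runs on $D^{x,b}$ and on $D$ until their answers first differ. The run on $D$ does not depend on $x$, so the two runs differ with probability at most $Q'\delta$, on average over $x$. Hence $2Q'\delta\ge2/15$, which is the claim. ∎
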